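# A Short Proof of the Optimal Link Function Theorem for Markov Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Fuh, Jia, and Kou states that an importance sampling scheme for Markov random walks, with a link function built from a Poisson equation, is asymptotically optimal within the locally asymptotically normal (LAN) family. We give a simpler proof that invokes no central limit theorem, eigenfunction, or auxiliary link function. Both normality and optimality are drawn from the fact that a likelihood ratio has mean one. The original statement omits an integrability condition, without which it is false. The condition we supply is necessary for the conclusion, so our proof covers every case in which the theorem is true, for both fixed-time and first-passage-time events.

*Key words:* importance sampling, Markov random walks, local asymptotic normality, Poisson equation

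## 1. Introduction

Many risks, such as a portfolio loss under stochastic volatility, are tail probabilities of a sum driven by a Markov chain. Importance sampling estimates them by simulating under a twisted law. The classical twist (Collamore 2002) needs an eigenfunction that is seldom available. Fuh, Jia, and Kou (2023), hereafter FJK, instead tilt the chain and the increments with two separate parameters, using the solution of a Poisson equation. Their Theorem 2 says that these tilts are LAN and include an asymptotically optimal member of the whole LAN family. It extends results of Fuh and Hu (2004, 2007) for independent variables and finite chains.

How much machinery does this theorem need? We show that the tilts can be analyzed with the law of large numbers and one elementary inequality.

**Motivation and Our Contribution.** The proof in FJK has three parts. (1) It minimizes the limiting second moment by Gaussian conditioning. (2) It treats an auxiliary nonlinear link function, using a Taylor expansion, a central limit theorem for Markov chains, an identification of the limiting variance, and a further expansion for unequal parameters. (3) It repeats the expansion for the actual link function and compares the result with a linearized eigenfunction tilt.

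We make two contributions. First, we replace parts (2) and (3) by a single lemma. Once each transition is split into two half-steps, the two-parameter tilt is the exponential tilt of one martingale. Its normalizer converges by the law of large numbers. The identity $\mathbb E e^{L_n}=1$ for the log-likelihood ratio $L_n$ then gives the limiting moment generating function, and with it the normal limit and its variance. Part (1) becomes the inequality $\mathbb Ee^{R}\,\mathbb Ee^{-R}\ge1$.

Second, we settle three points that the original proof passes over. It sums Taylor remainders without controlling them; we identify the exact condition needed. It takes the likelihood ratio of every competing twist to be jointly normal with the walk in the limit, which Fuh and Hu (2007) assume in their condition (C2); we derive the required structure from the definition of LAN. Finally, it is written for fixed times; we reduce first passage times to that case.

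**Comparison to the Limit Theory for Dependent Variables.** Our tools are classical. The martingale attached to a Poisson equation goes back to Gordin and Lifšic (1978), and FJK use it to identify the variance. For LAN in Markov models, see Roussas (1965) and Greenwood and Wefelmeyer (1995). Reading a limit law from a stopped product of conditional transforms is the principle of conditioning (Jakubowski 1986). The argument for competing twists uses Bernstein's blocks, as in the theory of mixing arrays (Samur 1984), and its conclusion resembles the convolution theorem of Hájek (1970). The passage to a random time follows the idea of Anscombe (1952).

## 2. Basic Setting and Review of the Duo-Exponential Tilting

### 2.1. Markov random walks

Let $\{X_i\}$ be a Markov chain with kernel $p$, initial law $\nu$, and stationary law $\pi$. Given the chain, the increments $Y_i\in\mathbb R^d$ are independent with laws $\rho(\cdot\mid X_{i-1},X_i)$. Put $S_n=\sum_{i\le n}Y_i$ and $\mu=\mathbb E_\pi Y_1$. Unless marked otherwise, probabilities refer to $\mathbb P=\mathbb P_\nu$. We write $\Rightarrow$ for convergence in distribution and $O_P(1)$ for a sequence bounded in probability. The regularity conditions of FJK are listed in Section EC.1 and assumed throughout.

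### 2.2. The tilting family and its likelihood ratio

Let $\bar y(x,x')=\mathbb E[Y_1\mid X_0=x,X_1=x']$, and let $g$ solve the Poisson equation
$$g(x)-\mathbb E_xg(X_1)=\mathbb E_xY_1-\mu. \tag{1}$$
The link function of FJK is
$$k(x,x',\eta)=\eta^\top\{\bar y(x,x')+g(x')\}. \tag{2}$$
The tilt $\mathbb P_{\theta,\eta}$ multiplies the one-step law by
$$\exp\{\theta^\top y-\psi(x,x',\theta)+k(x,x',\eta)-\phi(x,\eta)\},$$
where $\psi(x,x',\theta)=\log\mathbb E[e^{\theta^\top Y_1}\mid X_0=x,X_1=x']$ and $\phi(x,\eta)=\log\mathbb E_xe^{k(x,X_1,\eta)}$. Note that $\bar y=\nabla_\theta\psi(\cdot,\cdot,0)$.

Define
$$U_i=Y_i-\bar y(X_{i-1},X_i),\qquad V_i=\bar y(X_{i-1},X_i)+g(X_i)-g(X_{i-1})-\mu .$$
Then $\mathbb E[U_i\mid X_{i-1},X_i]=0$, and (1) says that $\mathbb E[V_i\mid X_{i-1}]=0$. The sum telescopes:
$$\sum_{i\le n}(U_i+V_i)=S_n-n\mu+g(X_n)-g(X_0). \tag{3}$$
Centering a variable does not change its exponential tilt. Hence the log-likelihood ratio of $\mathbb P_{\theta,\eta}$ over $n$ steps is exactly
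$$L_n=W_n(\theta,\eta)-K_n(\theta,\eta), \tag{4}$$
where
$$W_n=\sum_{i\le n}(\theta^\top U_i+\eta^\top V_i),\qquad
K_n=\sum_{i\le n}\Big\{\log\mathbb E[e^{\theta^\top U_i}\mid X_{i-1},X_i]+\log\mathbb E[e^{\eta^\top V_i}\mid X_{i-1}]\Big\}.$$
Each logarithm is nonnegative by Jensen's inequality.

## 3. Optimality of the Link Function

### 3.1. The criterion

For a *fixed-time event*, let $\tau=n$ and $Z_n=(S_n-n\mu)/\sqrt n$. For a *first-passage-time event*, take $d=1$ and $\mu>0$ as in FJK, and let
$$\tau=\tau_b=\inf\{j:S_j>b\},\qquad n=\lfloor b/\mu\rfloor,\qquad Z_n=(b-\mu\tau_b)/\sqrt n,\qquad b\to\infty.$$
In the asymptotic normal regime, the quantity of interest converges to $\bar F(N)$, where $N$ is the limit of the standardized statistic $Z_n$. We allow any measurable $\bar F$.

A *twist* is a sequence, indexed by $n$, of time-homogeneous laws for $(X_i,Y_i)$ given $X_{i-1}$. Let $\lambda_n$ be its one-step log-density ratio to the original law, and put $L_j=\sum_{i\le j}\lambda_n(X_{i-1},X_i,Y_i)$.

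**Definition 1 (LAN Family).** A twist is LAN if $L_\tau\Rightarrow\mathcal N(-\sigma^2/2,\sigma^2)$ for some $\sigma\ge0$.

**Definition 2 (Asymptotic Optimality).** The asymptotic second moment of a LAN twist is $\mathbb E[\bar F^2(N)e^{-L}]$, where $(N,L)$ is the joint limit of $(Z_n,L_\tau)$. A twist is asymptotically optimal if it minimizes this quantity over the LAN family.

These are the definitions of FJK, with $\sigma=0$ admitted so that $\theta=\eta=0$ is covered. If a competitor has joint limits only along subsequences, we compare with all of them.

### 3.2. The theorem

The missing condition is that the normalizer stays bounded in probability:
$$K_n(\theta_n,\eta_n)=O_P(1)\quad\text{whenever }\sqrt n(\theta_n,\eta_n)\text{ converges}. \tag{T}$$
Put $A=\mathbb E_\pi U_1U_1^\top$, $B=\mathbb E_\pi V_1V_1^\top$, and $\Sigma=A+B$.

**Theorem 1.** *Under Assumptions EC.1 to EC.3, consider either type of event and the link function (2). The tilts $\mathbb P_{\theta_n,\eta_n}$ with $\sqrt n(\theta_n,\eta_n)$ convergent are all LAN if and only if (T) holds. In that case $\Sigma$ is finite, $Z_n\Rightarrow N\sim\mathcal N(0,\Sigma)$, and the following hold.*

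*(i) If $\sqrt n(\theta_n,\eta_n)\to(u,v)$, then $\sigma^2=u^\top Au+v^\top Bv$.*

*(ii) If moreover $\theta_n-\eta_n=o(1/\sqrt n)$, so that $u=v=h$, the asymptotic second moment is*
$$J(h)=\mathbb E\big[\bar F^2(N)\,e^{-h^\top N+h^\top\Sigma h/2}\big].$$

*(iii) The function $J$ has a minimizer $h^*$, and every tilt in (ii) with $h=h^*$ is asymptotically optimal within the LAN family.*

Parameters that are merely $O(1/\sqrt n)$ are covered by taking subsequences. Because the LAN assertion itself implies (T), Theorem 1 contains every valid instance of Theorem 2 of FJK. Condition (T) is automatic when $\pi$ has a finite second moment (Proposition EC.1), as for finite chains and the Heston model. It cannot be dropped (Example EC.1).

The whole analysis of the tilts is in the next lemma.

**Lemma 1.** *Under (T), $A$ and $B$ are finite. If $\sqrt n(\theta_n,\eta_n)\to(u,v)$ and $\sigma^2=u^\top Au+v^\top Bv$, then $K_n(\theta_n,\eta_n)\to\sigma^2/2$ in probability and $W_n(\theta_n,\eta_n)\Rightarrow\mathcal N(0,\sigma^2)$.*

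The other two lemmas supply the steps not carried out in the original proof. If joint normality is granted, as it is there, Lemma 2 is just the linear regression of $L$ on $N$.

**Lemma 2.** *Assume (T), let $\tau=n$, and take any twist with $L_n=O_P(1)$. Every subsequential limit $(N,L)$ of $(Z_n,L_n)$ satisfies $L=h^\top N+R$ for some vector $h$ and some $R$ independent of $N$.*

**Lemma 3.** *In the first-passage setting, if a twist has $L_{\tau_b}=O_P(1)$ or $L_n=O_P(1)$, then $L_{\tau_b}=L_n+o_P(1)$. Under (T), also $b-\mu\tau_b=S_n-n\mu+o_P(\sqrt n)$.*

The proofs are in Section EC.4. Sections EC.4.1 and EC.4.2 replace the entire original argument.

## 4. Some Remarks

The proof uses the LAN property of a competitor only through the tightness of $L_\tau$ and the bound $\mathbb Ee^L\le1$, which Fatou's lemma always supplies. The optimal tilt is therefore optimal among all twists with tight log-likelihood ratios.

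Definition 2 concerns the second moment of the limit, which need not be the limit of the second moments. Logarithmic efficiency, the subject of Theorem 3 of FJK, is a separate claim about actual variances, and we do not prove it. Example EC.2 shows that these tilts need further assumptions for it.

## References

Anscombe FJ (1952) Large-sample theory of sequential estimation. *Proc. Cambridge Philos. Soc.* 48:600–607.

Billingsley P (1961) The Lindeberg–Lévy theorem for martingales. *Proc. Amer. Math. Soc.* 12:788–792.

Collamore JF (2002) Importance sampling techniques for the multidimensional ruin problem for general Markov additive sequences of random vectors. *Ann. Appl. Probab.* 12:382–421.

Curtiss JH (1942) A note on the theory of moment generating functions. *Ann. Math. Statist.* 13:430–433.

Fuh CD, Hu I (2004) Efficient importance sampling for events of moderate deviations with applications. *Biometrika* 91:471–490.

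Fuh CD, Hu I (2007) Estimation in hidden Markov models via efficient importance sampling. *Bernoulli* 13:492–513.

Fuh CD, Jia Y, Kou S (2023) A general framework for importance sampling with Markov random walks. arXiv:2311.12330. Numbering refers to the revised version.

Gordin MI, Lifšic BA (1978) The central limit theorem for stationary Markov processes. *Soviet Math. Dokl.* 19:392–394.

Greenwood PE, Wefelmeyer W (1995) Efficiency of empirical estimators for Markov chains. *Ann. Statist.* 23:132–143.

Hájek J (1970) A characterization of limiting distributions of regular estimates. *Z. Wahrsch. Verw. Gebiete* 14:323–330.

Jakubowski A (1986) Principle of conditioning in limit theorems for sums of random variables. *Ann. Probab.* 14:902–915.

Meyn SP, Tweedie RL (2009) *Markov Chains and Stochastic Stability*, 2nd ed. (Cambridge University Press).

Roussas GG (1965) Asymptotic inference in Markov processes. *Ann. Math. Statist.* 36:978–992.

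Samur JD (1984) Convergence of sums of mixing triangular arrays of random vectors with stationary rows. *Ann. Probab.* 12:390–426.

Sato K (1999) *Lévy Processes and Infinitely Divisible Distributions* (Cambridge University Press).

---

# Electronic Companion

## EC.1. Regularity Conditions

The following are Assumptions EC.1, EC.2, and EC.5 of FJK.

**Assumption EC.1.** (i) The functions $\psi$ and $\phi$ are finite for parameters in a neighborhood of $0$ that does not depend on the states. (ii) Locally uniformly in the parameters, $\psi,k,\phi$ and their parameter gradients are $O(1+|x|+|x'|)$. For small $t>0$, $\mathbb E_xe^{t|X_1|}\le e^{C_0t(1+|x|)}$ and $\mathbb Ee^{t|X_0|}<\infty$.

**Assumption EC.2.** The chain is irreducible, aperiodic, and Harris recurrent, with stationary probability $\pi$.

**Assumption EC.3.** The mean $\mu$ is finite, and (1) has a solution.

Assumption EC.1(ii) is used only to verify (T). Assumption EC.2 is used through one standard fact: the total variation distance $\delta_m(x)$ between $p^m(x,\cdot)$ and $\pi$ tends to $0$ for every $x$ (Meyn and Tweedie 2009, Theorem 13.3.3). It has two consequences.

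*Mixing.* For each fixed $j$, $\mathbb E\delta_m(X_j)\to0$. Also $\mathbb E\delta_m(X_j)\le\pi(\delta_m)+\nu(\delta_j)$, so the convergence is uniform in $j$. Thus, as $m\to\infty$, the path from time $j+m$ on may be replaced by a stationary path independent of the path up to time $j$. The error in total variation is $o(1)$, uniformly in $j$.

*Law of large numbers.* By mixing, the stationary path is ergodic, and shift-invariant events have the same probability under $\mathbb P$ and $\mathbb P_\pi$. So if $f_i=f(X_{i-1},X_i,Y_i)$ is nonnegative or $\mathbb P_\pi$-integrable, Birkhoff's theorem gives $n^{-1}\sum_{i\le n}f_i\to\mathbb E_\pi f_1$ almost surely. A finite limit forces $\max_{i\le n}|f_i|=o(n)$.

## EC.2. Verification of Condition (T)

**Proposition EC.1.** *If $\mathbb E_\pi|X_0|^2<\infty$, then (T) holds.*

*Proof.* Write $\mathbb E'$ for expectation given $(X_{i-1},X_i)$. By Assumption EC.1(ii), there are $\delta>0$ and $C\ge1$ such that
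$$\log\mathbb E'e^{\theta^\top U_i}\le\omega_i:=C(1+|X_{i-1}|+|X_i|)\qquad\text{for }|\theta|\le\delta.$$
For $\theta\ne0$, put $s=|\theta|\omega_i/\delta$ and $z=\theta^\top U_i/s$. Jensen's inequality gives $\mathbb E'e^{\pm z}\le(\mathbb E'e^{\pm\omega_iz})^{1/\omega_i}\le e$. If $s\le1$, then
$$\log\mathbb E'e^{\theta^\top U_i}\le\mathbb E'[e^{sz}-1-sz]\le s^2\,\mathbb E'e^{|z|}\le2e|\theta|^2\omega_i^2/\delta^2 .$$
The same argument applies to $\eta^\top V_i$ given $X_{i-1}$. Almost surely $\max_{i\le n}\omega_i=o(\sqrt n)$ and $\sum_{i\le n}\omega_i^2=O(n)$, so $K_n=O(1)$. ∎

If $U_i$ and $V_i$ are conditionally normal, as in the VAR-GARCH model of FJK, then $K_n$ is quadratic and (T) needs only that $A$ and $B$ be finite.

## EC.3. Two Examples

Neither example is used in the proofs. In both, the $\epsilon_i$ are standard normal and independent of each other and of everything else.

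**Example EC.1 (LAN can fail without (T)).** Let $X_0=1$, and let the chain move from $x$ to $2x$ or to $1$ with probability $1/2$ each. Given $X_{i-1}=x$, let $Y_i-\epsilon_i$ equal $\pm x$ with probability $1/(2x^2)$ each, and $0$ otherwise, independently of $X_i$. Then $\bar y=\mu=0$, we take $g=0$, and
$$\psi(x,x',\theta)=\frac{\theta^2}2+\log\Big(1+\frac{\cosh\theta x-1}{x^2}\Big).$$
Since $|\partial_\theta\psi|\le|\theta|+x$ and $X_i\le2X_{i-1}$, Assumptions EC.1 to EC.3 hold. Under $\mathbb P_\pi$ the $Y_i$ are stationary ergodic martingale differences of variance $2$, so $S_n/\sqrt n\Rightarrow\mathcal N(0,2)$ (Billingsley 1961). By mixing, the same holds under $\mathbb P$.

With probability tending to one, the first $n-1$ steps contain a run of $\lceil\frac34\log_2n\rceil$ doublings, and then some $X_{i-1}\ge n^{3/4}$. For $\theta=\eta=1/\sqrt n$, that term alone sends $K_n$ to infinity. Hence $L_n\to-\infty$ in probability.

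**Example EC.2 (Actual variances can diverge under (T)).** Let $X_0=0$. For integers $x\ne0$, let $p(0,x)=c/|x|!$, with $c$ a normalizing constant, and $p(x,-x)=p(x,0)=1/2$. Let $Y_i=\bar y(X_{i-1},X_i)+\epsilon_i$, where $\bar y(x,x')=x'-x$ for $x'\ne0$ and $\bar y(x,0)=2x$. Then $\mu=0$, we take $g=0$, and $\phi(x,\eta)=\log\cosh2\eta x$ for $x\neq0$. Assumptions EC.1 to EC.3 hold, and so does (T), by Proposition EC.1.

Theorem 3 of FJK also assumes a minorization, which the state $0$ provides, and an eigenfunction $r(x,\alpha)$ that is analytic in $\alpha$ and bounded below for small $\alpha$. Here $r(0,\alpha)=1$ and
$$r(x,\alpha)=\frac{ze^{2\alpha x}+z^2e^{-4\alpha x}}{1-z^2}\ge z^2\qquad(x\ne0),$$
with eigenvalue $e^{\alpha^2/2}/(2z)$. The number $z=z(\alpha)\in(0,1)$ is the unique root of $2z\sum_xp(0,x)e^{\alpha x}r(x,\alpha)=1$. It is analytic by the implicit function theorem, and $z(0)=1/2$.

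Consider the event $\{S_n>a_n\}$ with $a_n\le n/2$. Keep only the path that alternates between $\pm n$ and ends at $n$, together with $|\sum_i\epsilon_i|<n/2$. For every $\theta$, the second moment of the estimator is then at least
$$\frac{c\,2^{1-n}}{n!}\,e^{-\eta n}(\cosh2\eta n)^{n-1}\;\mathbb P\Big(\Big|\sum_{i\le n}\epsilon_i\Big|<\frac n2\Big).$$
Its logarithm is at least $(2n-3)n|\eta|-O(n\log n)$. So the variance tends to infinity whenever $\sqrt n|\eta|$ stays away from zero.

## EC.4. Proofs

### EC.4.1. Proof of Lemma 1

Starting from $X_0$, reveal $X_1,Y_1,X_2,Y_2,\dots$ one at a time, and let $\mathbb E_j$ denote conditional expectation after $j$ such half-steps. Put
$$w_{2i-1}=\eta_n^\top V_i,\qquad w_{2i}=\theta_n^\top U_i,$$
so that $\mathbb E_{j-1}w_j=0$. With sums over $j\le2n$, write
$$W=\sum_jw_j=W_n(\theta_n,\eta_n),\qquad K(t)=\sum_j\log\mathbb E_{j-1}e^{tw_j}=K_n(t\theta_n,t\eta_n).$$

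*Step 1: The normalizer converges.* We have $4\sinh^2w=(e^{2w}-1)+(e^{-2w}-1)$, and $\sum_j a_j\le\prod_j(1+a_j)$ when all $a_j\ge0$. So (T) gives
$$\sum_j\mathbb E_{j-1}w_j^2\le\sum_j\mathbb E_{j-1}\sinh^2w_j\le e^{K(2)}+e^{K(-2)}=O_P(1). \tag{EC.1}$$
Take $\sqrt n(\theta_n,\eta_n)$ to be a coordinate vector. The left side then converges to a diagonal entry of $A$ or $B$, so these matrices are finite. For general parameters, the law of large numbers now gives, almost surely,
$$\sum_j\mathbb E_{j-1}w_j^2\to\sigma^2,\qquad\max_j\mathbb E_{j-1}w_j^2\to0,\qquad\sum_j\mathbb E_{j-1}(w_j^2\wedge w_j^4)\to0. \tag{EC.2}$$
For the last limit, note that $|w_j|\le D_j/\sqrt n$, where $D_j$ is a constant times $|U_i|$ or $|V_i|$. For $n\ge n_0$ this gives $w_j^2\wedge w_j^4\le n^{-1}\{D_j^2\wedge(D_j^4/n_0)\}$. Let $n\to\infty$, and then let $n_0\to\infty$ using dominated convergence.

For real $w$ and $\varepsilon>0$,
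$$\big|e^w-1-w-\tfrac12w^2\big|\le2(|w|\wedge w^2)\,|\sinh w|\le\varepsilon\sinh^2w+\varepsilon^{-1}(w^2\wedge w^4). \tag{EC.3}$$
Indeed, the left side is at most $|w|^3$ when $|w|\le1$, and is always at most $e^{|w|}-1\le2|\sinh w|$.

Let $c_j=\mathbb E_{j-1}e^{w_j}-1\ge0$. Since $\varepsilon$ is arbitrary, (EC.1)–(EC.3) give $\sum_j|c_j-\frac12\mathbb E_{j-1}w_j^2|\to0$ in probability. Hence $\sum_jc_j\to\sigma^2/2$ and $\max_jc_j\to0$, so $K(1)=\sum_j\log(1+c_j)\to\sigma^2/2$. Scaling the parameters gives $K(t)\to t^2\sigma^2/2$ in probability for every $t$.

*Step 2: Mean one gives normality.* Replace $w_j$ by $0$ from the first index at which the partial sum of $K(1)+K(-1)$ exceeds $\sigma^2+1$. The decision for $w_j$ is known after half-step $j-1$, so the corresponding terms of $K(t)$ also become $0$. By Step 1, the probability that anything changes tends to zero. By convexity in $t$, we may therefore assume that $0\le K(t)\le\sigma^2+1$ for $|t|\le1$.

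Successive conditioning gives $\mathbb Ee^{tW-K(t)}=1$, and so $\mathbb Ee^{tW}\le e^{\sigma^2+1}$ for $|t|\le1$. For $|t|\le1/2$, the Cauchy–Schwarz inequality and bounded convergence yield
$$\big|e^{-t^2\sigma^2/2}\,\mathbb Ee^{tW}-1\big|\le\|e^{tW}\|_2\,\big\|e^{-t^2\sigma^2/2}-e^{-K(t)}\big\|_2\to0 .$$
Convergence of moment generating functions near zero implies convergence in distribution (Curtiss 1942). Thus $W\Rightarrow\mathcal N(0,\sigma^2)$. ∎

### EC.4.2. Proof of Theorem 1

By Lemma 3, it suffices to take $\tau=n$.

*Necessity of (T).* By (4), the log-likelihood ratios at $(\theta_n,\eta_n)$ and $(-\theta_n,-\eta_n)$ add up to $-K_n(\theta_n,\eta_n)-K_n(-\theta_n,-\eta_n)$. If both tilts are LAN, this sum is $O_P(1)$. Since $K_n\ge0$, (T) follows.

*Sufficiency, (i), and (ii).* Under (T), Lemma 1 and (4) give the LAN property and (i). The law of $X_n$ converges in total variation, so $g(X_n)=O_P(1)$. By (3), for every $h$,
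$$h^\top Z_n=W_n(h/\sqrt n,h/\sqrt n)+o_P(1).$$
Lemma 1 and the Cramér–Wold device give $Z_n\Rightarrow\mathcal N(0,\Sigma)$. If $u=v=h$, Lemma 1 with $\sigma=0$ gives $W_n(\theta_n-h/\sqrt n,\eta_n-h/\sqrt n)=o_P(1)$. As $W_n$ is linear in the parameters,
$$L_n=h^\top Z_n-\tfrac12h^\top\Sigma h+o_P(1),$$
which proves (ii).

*Part (iii).* For any LAN twist, write $L=h^\top N+R$ as in Lemma 2. Then $1\ge\mathbb Ee^L=e^{h^\top\Sigma h/2}\,\mathbb Ee^R$. Since $\mathbb Ee^R\,\mathbb Ee^{-R}\ge1$, we get $\mathbb Ee^{-R}\ge e^{h^\top\Sigma h/2}$, and therefore
$$\mathbb E[\bar F^2(N)e^{-L}]=\mathbb E[\bar F^2(N)e^{-h^\top N}]\;\mathbb Ee^{-R}\ge J(h).$$
It remains to see that $J$ attains its infimum. This is trivial if $\bar F(N)=0$ almost surely. Otherwise, restricting the expectation to a large ball $|N|\le C$ gives $J(h)\ge c\,e^{h^\top\Sigma h/2-C|h|}$ with $c>0$. So $J$ tends to infinity on the range of $\Sigma$. It depends only on the projection of $h$ onto that range, and it is lower semicontinuous by Fatou's lemma. Hence a minimizer exists. ∎

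### EC.4.3. Proof of Lemma 2

We first show that short stretches of the path contribute nothing to the likelihood ratio. Condition (T) is not needed for this.

**Lemma EC.1.** *Suppose a twist has $L_\tau=O_P(1)$, where $\tau/n\to1$ in probability. Then $\max_{j\le\tau}|L_j|=O_P(1)$. Moreover, for deterministic $j\to\infty$ and $m=o(n)$, the partial sums of $\lambda_n$ over the window $(j,j+m]$ are uniformly $o_P(1)$.*

*Proof.* The process $e^{L_j}$ is a nonnegative supermartingale. By the maximal inequality, after any stopping time $L$ rises by more than $C$ with probability at most $e^{-C}$. Applying this at time $0$ and at the first passage below $-2C$ gives
$$\mathbb P\Big(\max_{j\le\tau}|L_j|>2C\Big)\le2e^{-C}+\mathbb P(L_\tau\le-C),$$
which proves the first claim.

Call a window *bad* if one of its partial sums exceeds $2\varepsilon$ in absolute value. Cut $(n/4,n/2]$ into windows of length $m$, whose number tends to infinity. While $|L|\le C$, each bad window contains a crossing of one of finitely many intervals $[i\varepsilon,(i+1)\varepsilon]$. By Doob's inequality for $e^L$, each such interval has at most $1/(e^\varepsilon-1)$ upcrossings in expectation.

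So the number of bad windows is $O_P(1)$, and their expected proportion tends to zero. By mixing, this expected proportion is within $o(1)$ of the stationary probability that a window is bad. So is the probability that $(j,j+m]$ is bad. ∎

Now we prove Lemma 2. Let $m=\lfloor\sqrt n\rfloor$, and for an interval $I\subset(m,n]$ put
$$T(I)=\sum_{i\in I}\Big(\frac{U_i+V_i}{\sqrt n},\ \lambda_n(X_{i-1},X_i,Y_i)\Big).$$
Under $\mathbb P_\pi$ the first component has mean zero and covariance $|I|\Sigma/n$. Mixing and Lemma EC.1 therefore show that $T(I)=O_P(1)$, and that $T(I)=o_P(1)$ if $|I|=o(n)$. Also $\sum_{i\le m}(U_i+V_i)=O_P(\sqrt m)$ by Lemma 1. By (3),
$$(Z_n,L_n)=(0,L_m)+T((2m,n])+o_P(1).$$
The two terms on the right are tight and, by mixing, asymptotically independent. Pass to a further subsequence along which they converge to $(0,R_0)$ and $(N,L')$.

Fix an integer $q$. Deleting at most $q$ intervals of length $O(m)$ splits $(2m,n]$ into $q$ equal blocks separated by gaps of length $m$. The deleted sums are $o_P(1)$. The block sums are tight and, by mixing, asymptotically independent and identically distributed. Thus $(N,L')$ is distributed as a sum of $q$ such vectors for every $q$, so it is infinitely divisible.

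An infinitely divisible law has a unique Lévy–Khintchine representation, and under a linear map its Lévy measure is carried to the image measure, restricted off the origin (Sato 1999, Theorem 8.1 and Proposition 11.10). Since $N$ is normal, the Lévy measure of $(N,L')$ lies on the last coordinate axis. Hence, in distribution,
$$(N,L)=(N,G)+(0,R_0+R_1),$$
where $(N,G)$ is jointly normal and independent of $R_0+R_1$. Choose $h$ so that $G-h^\top N$ is uncorrelated with $N$. Then $R=L-h^\top N$ is independent of $N$. ∎

### EC.4.4. Proof of Lemma 3

The law of large numbers gives $\tau_b/n\to1$. Choose $m=o(n)$ with $\mathbb P(|\tau_b-n|\le m)\to1$. The first claim is Lemma EC.1 applied to the window $(n-m,n+m]$.

For the second claim, fix $\varepsilon\in(0,\mu)$. Then
$$\sup_{j\ge n/2}\big\{|S_j-S_n-(j-n)\mu|-\varepsilon|j-n|\big\}=O_P(1).$$
For the two-sided stationary sequence $\{Y_i\}$, this is Birkhoff's theorem run forward and backward from time $n$. Mixing transfers it to $\mathbb P$. Use it at $j=\tau_b-1$ and $j=\tau_b$. Since $S_{\tau_b-1}\le b<S_{\tau_b}$, we obtain
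$$\big|(b-\mu\tau_b)-(S_n-n\mu)\big|\le\varepsilon|\tau_b-n|+O_P(1).$$
Here $b=n\mu+O(1)$, and $S_n-n\mu=O_P(\sqrt n)$ by Lemma 1 and (3). Hence $(\mu-\varepsilon)|\tau_b-n|=O_P(\sqrt n)$. As $\varepsilon$ is arbitrary, the left side of the last display is $o_P(\sqrt n)$. ∎
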